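# Dynamic Social Choice via Frozen Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

When collective decisions alter the preferences of the voters, a voting rule can be viewed as a policy in a Markov decision process (MDP). Parkes and Procaccia showed that, for a constant number of alternatives and agent types, the best such policy can be found in polynomial time subject to an anonymous local axiom, to ontoness, or to nondictatorship. We give one short proof of all three results. Ontoness and nondictatorship are both certified by the outcomes at a constant number of profiles. Once these profiles are stored in the state of the MDP, imposing the axiom amounts to choosing an initial state. The same proof handles any combination of the axioms, as Parkes and Procaccia had conjectured to be possible.

## 1 Introduction

The axioms of social choice were written for a group that votes once. Many groups vote repeatedly, and each decision affects what their members want next. Think of an association that polls its members every month on which campaign to run, where running a campaign may win it new supporters or exhaust the old ones. The association wants a voting rule that does well in the long run. It also wants the rule to be defensible: every campaign should be able to win, and no member should always get their way.

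**Voting rules as policies.** Parkes and Procaccia [9] model this situation by a *social choice MDP*. Its states are the preference profiles of $n$ agents over $m$ alternatives, and its actions are the alternatives. After each decision the agents revise their rankings independently, with probabilities that depend on their *types*. A deterministic stationary policy is then a voting rule, which raises the following question.

> *Among the voting rules that obey given axioms, can we find the most rewarding one without examining all $(m!)^n$ profiles?*

The main results of [9] give a positive answer when rewards are anonymous and the numbers of alternatives and types are constant. They cover anonymous axioms that constrain each profile separately (Theorem 4.10), ontoness (Theorem 5.4), and nondictatorship (Theorem 5.8). The last two are the difficult cases, because an optimal rule may have to treat agents of the same type differently.

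**Our results and techniques.** We prove all three theorems at full strength. The only result we use without proof is the textbook solution of a finite discounted MDP. There are three steps.

1. An MDP that is symmetric in the agents of each type can be solved by counting agents. A single polynomial identity both justifies the reduction and computes it (Theorem 4.1).
2. The outcomes at $m$ profiles certify ontoness, and the outcomes at *three* profiles certify nondictatorship (Lemma 5.1).
3. Let each agent carry its rankings in the certifying profiles as a label that never changes. The instruction "choose $a_j$ when the current profile equals the $j$th certifying profile" is then symmetric in the agents, so step 1 applies.

In [9], fixing the outcome at a profile destroys the symmetry, and a procedure called Carve-Out restores it by refining a partition of the agents. Ontoness is handled by a recursive search over such refinements. Its completeness rests on an inductive construction of permutations and on isomorphisms of MDPs [11]. Nondictatorship needs a second search, which eliminates types one at a time and treats singleton types separately. In our proof the symmetry is never broken, and one nonrecursive algorithm replaces all of this. It also imposes ontoness, nondictatorship, and local axioms simultaneously, an extension proposed without proof in [9, Section 6].

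**Related work.** The closest work is [9], and we know of no other proof of its nonlocal results. We take from it the model, the use of counts, and the idea of enforcing ontoness by fixing the outcomes at $m$ profiles chosen up to symmetry. Boutilier and Procaccia [4] and Kulkarni and Neth [7] study other questions about social choice MDPs.

Step 1 is a standard technique, which we prove for completeness. Zinkevich and Balch [12] study quotients of symmetric MDPs. Reductions to counts appear in the work of Bäuerle [3] and of Arabneydi and Aghdam [1], and the latter compute the transitions by convolution.

The proof of Lemma 5.1 borrows the pivotal voter device used by Barberà [2] and Geanakoplos [5] for Arrow's theorem. The lemma is a close relative of a known fact: a finite strong simple game without veto players has Nakamura number at most three (see Kumabe and Mihara [8, Lemma 7]). Storing a fixed parameter in the state of an MDP is also a familiar device. Our contribution is to combine these ideas into a reduction from the nonlocal problems to the local one.

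## 2 Preliminaries

### 2.1 Markov decision processes

An MDP $\mathcal M=(\mathcal S,A,R,P)$ has finite sets of states and actions, rewards $R(s,a)$, and transition probabilities $P(s'\mid s,a)$. Throughout, a *policy* is a map $\pi:\mathcal S\to A$. We fix a discount factor $\gamma\in[0,1)$ and write $V_\pi(s)$ for the expected discounted reward of $\pi$ from state $s$.

A *restriction* $\Psi$ assigns a nonempty set $\Psi(s)\subseteq A$ of allowed actions to each state. A policy is *$\Psi$-consistent* if it uses only allowed actions.

**Fact 2.1** ([10, Chapter 6], [6]). *The Bellman equations*

$$V(s)=\max_{a\in\Psi(s)}\Big[R(s,a)+\gamma\sum_{s'\in\mathcal S}P(s'\mid s,a)\,V(s')\Big],\qquad s\in\mathcal S, \tag{1}$$

*have a unique solution $V^*$, and $V^*(s)$ is the maximum of $V_\pi(s)$ over $\Psi$-consistent policies. A policy that picks a maximizing action in every state satisfies $V_\pi=V^*$. For explicitly listed rational data, $V^*$ and such a policy can be computed in polynomial time by linear programming.*

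### 2.2 Social choice

There are agents $N=\{1,\dots,n\}$ and a set $A$ of $m\ge2$ alternatives. (For $m=1$ there is only one policy.) We write $\mathcal L$ for the set of strict rankings of $A$, and $\mathrm{top}(\succ)$ for the first alternative in a ranking $\succ$. A *profile* is an element $s\in\mathcal L^n$, in which agent $i$ has ranking $s(i)$.

A rule $\pi:\mathcal L^n\to A$ is *onto* if it is surjective. It is *nondictatorial* if for each agent $i$ there is a profile $s$ with $\pi(s)\ne\mathrm{top}(s(i))$.

An axiom is *local* if it amounts to $\Psi$-consistency for some restriction $\Psi$. A restriction or reward function is *anonymous* if it is unchanged by every permutation of the agents. Pareto optimality, unanimity, and Condorcet consistency are examples of anonymous local axioms.

## 3 The Model

We state the model of [9] with an arbitrary finite set in place of $\mathcal L$, which leaves room for the labels.

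**Definition 3.1.** Let $X$ be a finite set. Each agent $i$ has a type $\tau(i)\in\{1,\dots,t\}$, and each type $\theta$ has transition probabilities $p_\theta(x'\mid x,a)$ on $X$. A *population MDP over $X$* has states $X^n$, actions $A$, and transitions

$$P(s'\mid s,a)=\prod_{i\in N}p_{\tau(i)}\big(s'(i)\mid s(i),a\big). \tag{2}$$

A *social choice MDP* is a population MDP over $\mathcal L$.

**Definition 3.2.** The *census* $c(s)$ of a state $s$ records, for each pair $(\theta,x)$, the number of agents $i$ with $\tau(i)=\theta$ and $s(i)=x$. A reward function, restriction, policy, or value function is *symmetric* if it depends on the state only through its census. Equivalently, it is unchanged when agents are permuted within types.

In particular, anonymous rewards and restrictions are symmetric.

We use the usual computational conventions. Numbers are rational, $R(s,a)$ and $\Psi(s)$ can be evaluated in polynomial time, and "polynomial" refers to $n$ and the bit length of the data. To *compute* a policy or value function is to produce a description from which it can be evaluated at any state in polynomial time.

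## 4 Symmetries and Local Axioms

**Theorem 4.1.** *Consider a population MDP over $X$ with a symmetric reward function $R$ and a symmetric restriction $\Psi$, where $|X|$, $m$, and $t$ are $\mathcal O(1)$. Then $V^*$ is symmetric. Moreover, $V^*$ and a symmetric $\Psi$-consistent policy that attains it in every state can be computed in polynomial time.*

*Proof.* There are at most $(n+1)^{t|X|}$ censuses, and we can list them with a representative state for each. Introduce a variable $z_{\theta,x}$ for each pair $(\theta,x)$, and for a census $h$ write $z^h=\prod_{\theta,x}z_{\theta,x}^{h(\theta,x)}$. By (2) and the distributive law,

$$\sum_{s'\in X^n}P(s'\mid s,a)\,z^{c(s')}=\prod_{i\in N}\Big(\sum_{x\in X}p_{\tau(i)}\big(x\mid s(i),a\big)\,z_{\tau(i),x}\Big).$$

The coefficient of $z^h$ on the left is the probability that the next state has census $h$. The right side depends on $s$ only through $c(s)$, so we may call this probability $Q(h\mid c(s),a)$.

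To compute $Q$, multiply the $n$ factors one at a time. Each partial product has at most $(n+1)^{t|X|}$ terms. If $D$ is a common denominator of the probabilities $p_\theta$, the coefficients after $j$ factors are multiples of $D^{-j}$ in $[0,1]$. The computation therefore takes polynomial time.

Now apply Fact 2.1 to the MDP whose states are the censuses, with transitions $Q$ and the rewards and restriction given by $R$ and $\Psi$. This yields optimal values $v$ and maximizing actions $\sigma$. Since

$$\sum_{s'}P(s'\mid s,a)\,v(c(s'))=\sum_h Q(h\mid c(s),a)\,v(h),$$

the function $v\circ c$ solves (1) for the original MDP, and $\sigma\circ c$ picks maximizing actions. By Fact 2.1, $V^*=v\circ c$ and the policy $\sigma\circ c$ attains it. $\square$

Taking $X=\mathcal L$ gives Theorem 4.10 and Corollary 4.13 of [9], which settle anonymous local axioms. The former allows a refinement of the type partition into constantly many blocks. We cover this by calling each block a type, since distinct types may have the same transition probabilities.

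## 5 Nonlocal Axioms

Fix a social choice MDP $\mathcal M$ with state space $\mathcal S=\mathcal L^n$, a symmetric reward function $R$, and a symmetric restriction $\Psi$. Fix also a *requirement*, which is ontoness, nondictatorship, or both. A policy is *feasible* if it is $\Psi$-consistent and meets the requirement. Feasible policies need not be symmetric. As in [9], we are given an arbitrary initial profile $\hat s$, and we wish to maximize $V_\pi(\hat s)$.

### 5.1 Short certificates

A pair $(w,a)\in\mathcal S\times A$ *rules out* agent $i$ if $a\neq\mathrm{top}(w(i))$. The definition of nondictatorship supplies one such pair per agent, but far fewer are needed.

**Lemma 5.1.** *If $\pi$ is nondictatorial, there are profiles $w_1,w_2,w_3$ such that every agent is ruled out by one of the pairs $(w_j,\pi(w_j))$.*

*Proof.* Take alternatives $a\ne b$. For $0\le i\le n$, let $u_i$ be a profile in which agents $1,\dots,i$ rank $a$ first and the others rank $b$ first. Let $d$ be the least $i\geq1$ with $\pi(u_i)\ne b$, or let $d=n$ if there is none.

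If $d>1$ then $\pi(u_{d-1})=b$, so the outcome at $u_{d-1}$ rules out all agents before $d$. If $d<n$ then $\pi(u_d)\neq b$, so the outcome at $u_d$ rules out all agents after $d$. Since $\pi$ is nondictatorial, the outcome at some profile $u$ rules out $d$. Take $u_{d-1}$, $u_d$, and $u$. $\square$

**Definition 5.2.** Let $k=m+3$. A pair $(\vec w,\vec a)\in\mathcal S^k\times A^k$ is a *certificate* if the following conditions hold.

1. We have $a_j\in\Psi(w_j)$ for all $j$, and $a_j=a_l$ whenever $w_j=w_l$.
2. If ontoness is required, every alternative occurs in $\vec a$.
3. If nondictatorship is required, every agent is ruled out by some $(w_j,a_j)$.

We write $\Pi(\vec w,\vec a)$ for the set of $\Psi$-consistent policies with $\pi(w_j)=a_j$ for all $j$.

**Observation 5.3.** *A policy is feasible if and only if it belongs to $\Pi(\vec w,\vec a)$ for some certificate $(\vec w,\vec a)$.*

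*Proof.* Sufficiency follows from conditions 2 and 3. Conversely, let $\pi$ be feasible. List one preimage of each alternative if ontoness is required, and the three profiles of Lemma 5.1 if nondictatorship is required. Pad the list to length $k$ by repetition, and set $a_j=\pi(w_j)$. $\square$

### 5.2 Freezing the certificate

For each $\vec a\in A^k$ we define a population MDP $\mathcal M_{\vec a}$ over $\mathcal L^{k+1}$, with the same agents and types as $\mathcal M$. We write its states as $(s,\vec w)\in\mathcal S\times\mathcal S^k$. Thus agent $i$ holds a current ranking $s(i)$ and a *label* $(w_1(i),\dots,w_k(i))$.

- Current rankings evolve as in $\mathcal M$, and labels never change.
- The reward of action $b$ in state $(s,\vec w)$ is $R(s,b)$.
- If $s=w_j$ for some $j$, the only allowed action is $a_j$ for the least such $j$. Otherwise the allowed actions are $\Psi(s)$.

Permuting agents within types acts on all $k+1$ profiles at once. It therefore preserves $R(s,\cdot)$, $\Psi(s)$, and the set of indices $j$ with $s=w_j$. So the reward function and restriction of $\mathcal M_{\vec a}$ are symmetric. For constant $m$ and $t$, Theorem 4.1 provides its optimal value function $V_{\vec a}$, which is symmetric, and a policy $\sigma_{\vec a}$ that is optimal in every state.

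It remains to choose the labels. Put two agents in the same *group* if they have the same type and the same ranking in $\hat s$. Fix a linear order on the set $\mathcal L^k$ of labels, and call $\vec w$ *sorted* if within each group the label of agent $i$ is nondecreasing in $i$.

**Algorithm 1.**

1. Compute $V_{\vec a}$ and $\sigma_{\vec a}$ for each $\vec a\in A^k$.
2. Among the certificates $(\vec w,\vec a)$ with $\vec w$ sorted, pick one that maximizes $V_{\vec a}(\hat s,\vec w)$. If there is none, report infeasibility.
3. Return the policy $s\mapsto\sigma_{\vec a}(s,\vec w)$ and the value $V_{\vec a}(\hat s,\vec w)$.

**Theorem 5.4.** *Consider a social choice MDP with $m,t=\mathcal O(1)$, a symmetric reward function, a symmetric restriction, and an initial profile $\hat s$. Let the requirement be ontoness, nondictatorship, or both. Then:*

1. *Algorithm 1 runs in polynomial time.*
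2. *It returns a feasible policy that maximizes $V_\pi(\hat s)$ over all feasible policies, together with that value, or correctly reports that none exists.*

*Proof.* We begin with the running time. Step 1 applies Theorem 4.1 a constant number of times, with $|X|=(m!)^{k+1}=\mathcal O(1)$. A sorted $\vec w$ is determined by how many agents in each group carry each label. There are at most $t\cdot m!$ groups and $(m!)^k$ labels, so there are at most $(n+1)^{t(m!)^{k+1}}$ sorted tuples. Step 2 lists them, checks Definition 5.2 for each $\vec a$, and evaluates $V_{\vec a}$, all in polynomial time.

For correctness, fix any certificate $(\vec w,\vec a)$. The states $(\cdot,\vec w)$ of $\mathcal M_{\vec a}$ form a copy of $\mathcal M$ that the process never leaves. By condition 1, the policies allowed on this copy are exactly those in $\Pi(\vec w,\vec a)$. Hence

$$V_{\vec a}(\hat s,\vec w)=\max_{\pi\in\Pi(\vec w,\vec a)}V_\pi(\hat s),$$

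and $\sigma_{\vec a}(\cdot,\vec w)$ is a member of $\Pi(\vec w,\vec a)$ that attains this maximum. By Observation 5.3, a feasible policy exists exactly when a certificate does, and a certificate maximizing $V_{\vec a}(\hat s,\vec w)$ yields an optimal feasible policy.

Finally, nothing is lost by considering only sorted tuples. Given a certificate $(\vec w,\vec a)$, permute the agents within groups to obtain a sorted tuple $\vec w'$. Then $(\vec w',\vec a)$ is again a certificate: the permutation preserves each set $\Psi(w_j)$ and all equalities between the profiles (condition 1), the tuple $\vec a$ (condition 2), and the set of labels that occur (condition 3). The states $(\hat s,\vec w)$ and $(\hat s,\vec w')$ have the same census, so $V_{\vec a}(\hat s,\vec w')=V_{\vec a}(\hat s,\vec w)$. $\square$

Theorems 5.4 and 5.8 of [9] are the cases in which $R$ is anonymous, $\Psi(s)=A$ for all $s$, and a single nonlocal axiom is required.

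## 6 Discussion

**Combinations of axioms.** To impose several anonymous local axioms along with ontoness and nondictatorship, let $\Psi$ be the intersection of their restrictions. If some $\Psi(s)$ is empty, which can be checked on one profile per census, no policy is feasible. Otherwise Theorem 5.4 applies.

**Running time.** We have simplified the proof, but we do not claim a faster algorithm. As in [9], the degree of the polynomial grows rapidly with $m$, and for nondictatorship alone the search in [9] solves smaller MDPs than ours. One may take $k=m$ for ontoness alone and $k=3$ for nondictatorship alone. The number three in Lemma 5.1 cannot be lowered. Under majority rule with three agents and two alternatives, each profile rules out at most one agent.

**Other nonlocal axioms.** Section 5.2 uses only three properties of the certificates for a requirement: they have constant length, they can be recognized in polynomial time, and they are preserved by permutations within types. It therefore applies to any axiom with such certificates. The argument does not address monotonicity, which constrains pairs of profiles throughout the state space. Nor does it address the version of nondictatorship in [9, Section 6] that counts only reachable profiles.
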